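\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weak entropy transport without superlinearity]{Weak Optimal Entropy Transport Problems without Superlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chung and Trinh proved a Kantorovich duality for weak optimal entropy transport problems on Polish spaces when both entropy functions are superlinear and the cost is lower semi-continuous. We prove the duality, with semi-continuous potentials, for an arbitrary first entropy whenever the second entropy is doubling. The cost then only has to be Borel and to satisfy Jensen's inequality. This includes the Hellinger, Kullback--Leibler and reverse Kullback--Leibler entropies. We also determine exactly which pairs of entropies admit a duality for all costs, on any given Polish spaces of which the second is infinite. For arbitrary entropies, we identify the dual value over bounded potentials.
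\end{abstract}

\maketitle

\section{Introduction}

Kantorovich duality is the basic tool of optimal transport. During the last decade it has been extended to measures of different masses, and to costs which depend nonlinearly on the way mass is spread.

The first extension is the entropy transport theory of Liero, Mielke and Savar\'e \cite{LMS}. Let $X_1,X_2$ be nonempty Polish spaces. We write $\cM(X_i)$ for the finite nonnegative Borel measures on $X_i$ and $\cP(X_i)$ for the probability measures. An \emph{admissible entropy function} is a convex, lower semi-continuous function $F:[0,\infty)\to[0,\infty]$ which is finite somewhere in $(0,\infty)$. For two such functions $F_1,F_2$ put
\[
a_i:=\lim_{s\to\infty}\frac{F_i(s)}s,\qquad \cF_i(\nu\vert\mu):=\int_{X_i}F_i(f)\,d\mu+a_i\,\nu^\perp(X_i),
\]
where $\nu=f\mu+\nu^\perp$ and $\nu^\perp\perp\mu$. One calls $F_i$ \emph{superlinear} if $a_i=\infty$. In \cite{LMS} the marginal constraints are replaced by the penalties $\cF_i$. Duality is proved there for a lower semi-continuous cost $c(x,y)$ under coercivity assumptions, which require either two superlinear entropies or compact sublevels of $c$.

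The second extension is the weak transport theory of Gozlan, Roberto, Samson and Tetali \cite{GRST}. A plan $\bg\in\cM(X_1\times X_2)$, with marginals $\gamma_1,\gamma_2$ and disintegration $(\gamma_x)_{x\in X_1}$ with respect to $\gamma_1$, is charged
\[
T_C(\bg):=\int_{X_1}C(x,\gamma_x)\,d\gamma_1(x),
\]
where $C$ is a function on $X_1\times\cP(X_2)$. Duality for lower semi-continuous $C$, convex in the second variable, was developed in \cite{GRST,ABC,BBP}. Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS} later showed that lower semi-continuity is needed only in the second variable.

Chung and Trinh \cite{CT} joined the two theories in the problem
\[
\cE_C(\mu_1,\mu_2):=\inf_{\bg\in\cM(X_1\times X_2)}\big\{\cF_1(\gamma_1\vert\mu_1)+\cF_2(\gamma_2\vert\mu_2)+T_C(\bg)\big\}.
\]
We call the expression in braces the energy of $\bg$. To describe the dual problems, let $F_i^\circ(t):=\inf_{s\ge0}(st+F_i(s))$, with the limiting values $F_i^\circ(-\infty)=-\infty$ and $F_i^\circ(+\infty)=F_i(0)$. Write $p(\varphi):=\int\varphi\,dp$. Let $\Lambda^B$ be the set of pairs of Borel functions $\varphi_i:X_i\to[-a_i,\infty)$ which are bounded from above and satisfy
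\begin{equation}\label{constraint}
\varphi_1(x)+p(\varphi_2)\le C(x,p)\quad\text{for all }x\in X_1,\ p\in\cP(X_2).
\end{equation}
Thus $\varphi_i$ may take the value $-\infty$ if $F_i$ is superlinear. Let $\Lambda^b$ consist of the bounded pairs in $\Lambda^B$, and $\Lambda$ of the bounded continuous ones with $\varphi_i>-a_i$. We denote by $\cD\le\cD^b\le\cD^B$ the suprema of
\[
\int_{X_1}F_1^\circ(\varphi_1)\,d\mu_1+\int_{X_2}F_2^\circ(\varphi_2)\,d\mu_2
\]
over $\Lambda$, $\Lambda^b$ and $\Lambda^B$, respectively. By truncation, potentials unbounded from above would not increase $\cD^B$. Finally, set
\[
R_C\varphi(x):=\inf_{p\in\cP(X_2)}\{C(x,p)+p(\varphi)\}.
\]

\begin{definition}
A \emph{cost} is a Borel function $C:X_1\times\cP(X_2)\to(-\infty,\infty]$, bounded from below, such that $a_1+a_2+\inf C>0$. It is \emph{closed} if it is lower semi-continuous and every $C(x,\cdot)$ is convex. It is a \emph{Jensen cost} if
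\[
C\Big(x,\int p\,dQ(p)\Big)\le\int C(x,p)\,dQ(p)\quad\text{for all }x\in X_1,\ Q\in\cP(\cP(X_2)).
\]
\end{definition}

The condition $a_1+a_2+\inf C>0$ is the one used in \cite{LMS,CT}, and it is automatic if one entropy is superlinear. Closed costs are Jensen costs, since $C(x,\cdot)$ is then a supremum of continuous affine functions.

The main theorem of \cite{CT} states that, for a closed cost and \emph{two superlinear entropies},
\begin{equation}\label{CTformula}
\cE_C(\mu_1,\mu_2)=\cD=\sup_{\varphi\in C_b(X_2)}\int F_1^\circ(R_C\varphi)\,d\mu_1+\int F_2^\circ(-\varphi)\,d\mu_2 .
\end{equation}
By \cite[Theorem 2]{CT}, the first equality also holds without superlinearity for feasible problems on compact spaces. The total variation entropy is studied in \cite{CT1}, and a related problem on compact spaces in \cite{CGK}. We determine what happens for general entropies on general Polish spaces.

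\begin{definition}
An admissible entropy function $F$ is \emph{doubling} if there is $\kappa<\infty$ such that
\[
F(2s)+F(s/2)\le\kappa\,(1+s+F(s))\quad\text{for all }s>0.
\]
We say that \emph{condition} (T) holds if, for each $i\in\{1,2\}$, either $F_i$ is superlinear or $X_i$ is compact.
\end{definition}

\begin{theorem}\label{T-duality}
Let $F_1,F_2$ be admissible entropy functions. Assume that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F_2$ is doubling and $C$ is a Jensen cost, or
\item \textup{(T)} holds and $C$ is a closed cost.
\end{enumerate}
Then for all $\mu_i\in\cM(X_i)$,
\begin{equation}\label{main}
\cE_C(\mu_1,\mu_2)=\cD^B=\sup_\varphi\int F_1^\circ(R_C\varphi)\,d\mu_1+\int F_2^\circ(-\varphi)\,d\mu_2 .
\end{equation}
Here $\varphi:X_2\to(-\infty,a_2]$ ranges over the lower semi-continuous functions, bounded from below, with $F_2^\circ(-\varphi)\in L^1(\mu_2)$ and $\inf R_C\varphi>-a_1$. In $\cD^B$ it suffices to use upper semi-continuous pairs with $\varphi_1$ bounded. In case \textup{(b)} we also have $\cE_C(\mu_1,\mu_2)=\cD$, and it suffices to use $\varphi\in C_b(X_2)$.
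\end{theorem}

Case (a) is the main result. It requires no growth condition on $F_1$, no compactness, no feasibility and no semi-continuity of $C$ in either variable. Case (b) merges the two theorems of \cite{CT} and follows quickly from the balanced problem. The next theorem shows that there are no other cases, and that the larger class of potentials is necessary.

\begin{theorem}\label{T-sharp}
Fix admissible entropy functions $F_1,F_2$ and Polish spaces $X_1,X_2$, with $X_2$ infinite. The equalities below are required for all $\mu_1,\mu_2$.
\begin{enumerate}
\item $\cE_C=\cD^B$ for every closed cost if and only if \textup{(T)} holds or $F_2$ is doubling.
\item $\cE_C=\cD^B$ for every Jensen cost if and only if $F_2$ is doubling.
\item $\cE_C=\cD^b$ for every closed cost if and only if \textup{(T)} holds, or $F_2$ is doubling and $a_2<\infty$.
\item Suppose that neither space is discrete and neither entropy has the form $s\mapsto b+as$ with $a,b\in\R$. Then $\cE_C=\cD$ for every closed cost if and only if \textup{(T)} holds.
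\end{enumerate}
Whenever one of these conditions fails, the corresponding equality fails for a problem with finite primal value.
\end{theorem}

The dual value can be identified with no assumption on the entropies. Below, $\|\cdot\|$ is the total variation norm.

\begin{theorem}\label{T-all}
Let $F_1,F_2$ be any admissible entropy functions and $C$ a Jensen cost. Then
\begin{equation}\label{relaxed}
\cD^b=\lim_{\eps\downarrow0}\ \inf_{\|\nu-\gamma_2\|\le\eps}\big\{\cF_1(\gamma_1\vert\mu_1)+\cF_2(\nu\vert\mu_2)+T_C(\bg)\big\},
\end{equation}
where the infimum is over plans $\bg$ and $\nu\in\cM(X_2)$. If moreover $C$ is bounded and the functions $C(x,\cdot)$, $x\in X_1$, are uniformly equicontinuous for $\|\cdot\|$, then $\cE_C(\mu_1,\mu_2)=\cD^b$.
\end{theorem}

For $C(x,p)=\int c(x,y)\,dp(y)$, Jensen's inequality is an identity, \eqref{constraint} reads $\varphi_1(x)+\varphi_2(y)\le c(x,y)$, and the two spaces can be interchanged. Theorem \ref{T-duality} therefore has the following consequence for the problem of \cite{LMS}. The analogous statement for two exact marginal constraints is false \cite{BS}.

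\begin{corollary}
Let $c:X_1\times X_2\to(-\infty,\infty]$ be Borel and bounded from below, with $a_1+a_2+\inf c>0$. If at least one of $F_1,F_2$ is doubling, then
\[
\inf_{\bg}\Big\{\sum_{i=1}^2\cF_i(\gamma_i\vert\mu_i)+\int c\,d\bg\Big\}=\sup_{(\varphi_1,\varphi_2)\in\Lambda^B}\sum_{i=1}^2\int F_i^\circ(\varphi_i)\,d\mu_i .
\]
\end{corollary}

The proof in \cite{CT} rests on weak lower semi-continuity of $\cE_C$ in $(\mu_1,\mu_2)$, which can fail without (T). For Theorem \ref{T-duality}(a) we instead encode $F_1$, $\mu_1$ and $C$ in an analytic subset of $\cM(X_2)\times[0,\infty)$. We show that the dual value, as a function of this set, defines a Choquet capacity. This reduces the problem to compact sets, where a minimax theorem applies. The bound on $F_2(2s)$ gives continuity of the capacity along increasing sequences. The bound on $F_2(s/2)$ lets us remove a truncation of the potentials.

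Several ideas come from earlier work. Capacitability was used for transport duality by Kellerer \cite{Kel}. Our scheme is modelled on the duality of Ambrosio, Di Marino and Savar\'e \cite{ADS} for Fuglede's $p$-modulus \cite{Fug}, $1<p<\infty$. The failure of the capacity property at $p=1$, shown in \cite{HKMM}, is akin to our counterexamples. Separation of measure convex sets goes back to Mokobodzki; see \cite{Tal}. Lemma \ref{L-domination} is a version of a theorem of Delbaen and Owari \cite{DO}, who also showed that their theorem characterizes the $\Delta_2$ condition. The lifting of plans to $X_1\times\cP(X_2)$ is taken from \cite{BBP}, and \eqref{relaxed} is in the spirit of the relaxation in \cite{BLS}.

Section 2 collects the results that we quote. Section 3 contains the proofs of the three theorems, and Section 4 gives examples.

\section{Preliminaries}

For a Polish space $X$, the spaces $\cM(X)$ and $\cP(X)$ carry the weak topology, which is Polish. Measures are extended to universally measurable sets. We write $|\nu|:=\nu(X)$ and agree that $0\cdot\infty=0$.

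Let $F$ be admissible, with recession constant $a=\lim_{s\to\infty}F(s)/s$ and functional $\cF$. The conjugate
\[
F^*(t):=\sup_{s\ge0}(st-F(s))=-F^\circ(-t)
\]
is convex, nondecreasing and left continuous on $(-\infty,\infty]$. It is finite for $t<a$ and infinite for $t>a$. For real $t>-a$ let $\sigma_F(t)$ be the smallest minimizer of $s\mapsto st+F(s)$, and put $\sigma_F(\infty):=0$. Then $\sigma_F$ is nonincreasing and
\begin{equation}\label{sigma}
F^\circ(t)=t\,\sigma_F(t)+F(\sigma_F(t)),\qquad -a<t\le\infty .
\end{equation}
Suppose that $\cF(\nu\vert\mu)<\infty$ and that $\varphi:X\to[-a,\infty)$ is Borel and bounded from above. Integrating $F^\circ(\varphi)\le f\varphi+F(f)$ and using $\nu^\perp(\varphi)\ge-a|\nu^\perp|$ gives
\begin{equation}\label{young}
\int F^\circ(\varphi)\,d\mu\le\cF(\nu\vert\mu)+\nu(\varphi).
\end{equation}

\begin{lemma}[{\cite[Theorem 2.7, Remark 2.8, Proposition 2.10]{LMS}}]\label{L-LMS}
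For $\mu,\nu\in\cM(X)$,
\[
\cF(\nu\vert\mu)=\sup\Big\{\nu(v)-\int F^*(v)\,d\mu:\ v\in C_b(X),\ v<a\Big\}.
\]
If $a>0$, the sublevels of $\cF(\cdot\vert\mu)$ have bounded mass. They are compact if in addition $a=\infty$ or $X$ is compact.
\end{lemma}

In particular, $\cF(\cdot\vert\mu)$ is convex and lower semi-continuous, satisfies Jensen's inequality for mixtures of measures, and
\begin{equation}\label{dirac}
\cF(\nu+t\delta_x\vert\mu)\le\cF(\nu\vert\mu)+at,\qquad t\ge0 .
\end{equation}

We use four further standard results.

\smallskip
\noindent\emph{Minimax theorem} \cite[Theorem 2.4]{LMS}. Let $\mathbb A,\mathbb B$ be nonempty convex sets, with a Hausdorff topology on $\mathbb A$. Let $\Phi:\mathbb A\times\mathbb B\to\R$ be convex and lower semi-continuous in the first variable and concave in the second. If $\Phi(\cdot,b)$ has compact sublevels for some $b$, then $\inf_{\mathbb A}\sup_{\mathbb B}\Phi=\sup_{\mathbb B}\inf_{\mathbb A}\Phi$.

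\smallskip
\noindent\emph{Choquet's theorem} \cite[Theorem 30.13]{Kec}. Let $\chi$ be a nondecreasing function from the subsets of a Polish space to $[0,1]$. Suppose that $\chi(E_n)\to\chi(E)$ whenever $E_n\uparrow E$, and that $\chi(K)=\inf\{\chi(U):U\supset K\text{ open}\}$ for compact $K$. Then $\chi(A)=\sup\{\chi(K):K\subset A\text{ compact}\}$ for every analytic set $A$.

\smallskip
\noindent\emph{Koml\'os' theorem} \cite{Kom}, in the following form. If $(f_n)$ is bounded in $L^1(\mu)$, then there are $\bar f_k\in\operatorname{conv}\{f_n:n\ge k\}$ which converge $\mu$-a.e.\ to an integrable function. We call such $\bar f_k$ forward convex combinations.

\smallskip
\noindent\emph{Measurable selection} \cite[Propositions 7.47, 7.49, 7.50]{BSh}. Let $Z,W$ be Polish. A Borel subset of $Z\times W$ has a universally measurable selector on its projection to $Z$, which is an analytic set. If $f:Z\times W\to(-\infty,\infty]$ is Borel and bounded from below, then $\inf_wf(\cdot,w)$ is universally measurable, and for each $\eps>0$ there is a universally measurable choice of $\eps$-minimizers.

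\section{Duality for weak optimal entropy transport problems}

Denote the last supremum in \eqref{main} by $\cS$. We begin with the easy inequalities.

\begin{lemma}\label{L-weak}
For every cost, $\cS\le\cD^B\le\cE_C(\mu_1,\mu_2)$. The first inequality remains true if $\cD^B$ is restricted to upper semi-continuous pairs with $\varphi_1$ bounded.
\end{lemma}

\begin{proof}
Let $\bg$ have finite energy and let $(\varphi_1,\varphi_2)\in\Lambda^B$. Integrating \eqref{constraint} gives $\gamma_1(\varphi_1)+\gamma_2(\varphi_2)\le T_C(\bg)$. The second inequality now follows from \eqref{young}.

Let $\varphi$ be a competitor for $\cS$, put $u:=R_C\varphi$, and take a real $m$ with $-a_1<m\le\inf u$. By Lusin's theorem, there are increasing compact sets $K_n$ on which $u$ is continuous, with $\mu_1(X_1\setminus K_n)\to0$. Define $u_n:=\min\{u,m+n\}$ on $K_n$ and $u_n:=m$ elsewhere. Then $u_n$ is bounded and upper semi-continuous, and $(u_n,-\varphi)\in\Lambda^B$ because $u_n\le u$. Since $u_n\uparrow u$ a.e.\ and $F_1^\circ(m)>-\infty$, we have $\int F_1^\circ(u_n)\,d\mu_1\uparrow\int F_1^\circ(u)\,d\mu_1$.
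\end{proof}

In the proofs of Theorems \ref{T-duality} and \ref{T-all} we may assume that
\begin{equation}\label{normal}
C\ge0,\qquad a_i>0,\qquad\inf F_i=0\quad(i=1,2).
\end{equation}
Indeed, choose real $b_i<a_i$ with $b_1+b_2+\inf C\ge0$. Replace $F_i(s)$ by $F_i(s)-b_is+F_i^*(b_i)$ and $C$ by $C+b_1+b_2$. Under the substitutions $\varphi_i\mapsto\varphi_i+b_i$ and $\varphi\mapsto\varphi-b_2$, all primal and dual values change by the same constant $\sum_iF_i^*(b_i)|\mu_i|$. So does the limit in \eqref{relaxed}, since the masses of $\nu$ and $\bg$ differ there by at most $\eps$. Each entropy changes by $O(1+s)$, so doubling and superlinearity are preserved.

\begin{proof}[Proof of Theorem \ref{T-duality}\textup{(b)}]
Let $\mathbb B$ be the set of all pairs in $C_b(X_1)\times C_b(X_2)$ which satisfy \eqref{constraint}. Formula \eqref{CTformula}, for the entropies equal to $0$ at $1$ and to $\infty$ elsewhere, is the balanced duality
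\[
\inf\{T_C(\bg):\gamma_1=\nu_1,\ \gamma_2=\nu_2\}=\sup_{\mathbb B}\{\nu_1(\varphi_1)+\nu_2(\varphi_2)\},
\]
valid for all $\nu_i\in\cM(X_i)$. Let $\mathbb A$ be the set of pairs $(\nu_1,\nu_2)$ with $\cF_i(\nu_i\vert\mu_i)<\infty$, and let $\Phi:=\sum_i(\cF_i(\nu_i\vert\mu_i)+\nu_i(\varphi_i))$. By (T) and Lemma \ref{L-LMS}, $\Phi$ has compact sublevels at $(0,0)\in\mathbb B$. The minimax theorem yields
\[
\cE_C(\mu_1,\mu_2)=\sup_{\mathbb B}\sum_{i=1}^2H_i(\varphi_i),\qquad H_i(u):=\inf_\nu\{\cF_i(\nu\vert\mu_i)+\nu(u)\}.
\]
Take a pair in $\mathbb B$ with $H_i(\varphi_i)>-\infty$ for $i=1,2$. By \eqref{dirac}, $\varphi_i\ge-a_i$. Hence for $0<\lambda<1$ we have $\inf\lambda\varphi_i>-a_i$ and $(\lambda\varphi_1,\lambda\varphi_2)\in\Lambda$. Using $\cF_i\ge0$, and then \eqref{sigma} with $\nu=\sigma_{F_i}(\lambda\varphi_i)\mu_i$, we obtain
\[
\lambda H_i(\varphi_i)\le H_i(\lambda\varphi_i)\le\int F_i^\circ(\lambda\varphi_i)\,d\mu_i .
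\]
Moreover, $\varphi:=-\lambda\varphi_2\in C_b(X_2)$ competes in $\cS$, and $R_C\varphi\ge\lambda\varphi_1$. Letting $\lambda\uparrow1$ gives $\cE_C(\mu_1,\mu_2)\le\min\{\cD,\cS\}$. Lemma \ref{L-weak} finishes the proof.
\end{proof}

We turn to case (a). In the next four lemmas, $Y$ is Polish, $\mu\in\cM(Y)$, and $F$ is a doubling entropy with $\inf F=0$ and recession constant $a>0$. Thus $F$ is finite on $(0,\infty)$ and $F^*(0)=0$. Fix $t_0\in(0,a)$.

Since $t_0s\le F(s)+F^*(t_0)$, there is an integer $N\ge2$ such that $F(2s)\le2N(1+F(s))$ for all $s\ge0$. Hence $st/N-F(s)\le(2st-F(2s))/(2N)+1$. Taking suprema and iterating, we get
\begin{equation}\label{nabla}
F^*\Big(\frac tN\Big)\le\frac{F^*(t)}{2N}+1,\qquad F^*\Big(\frac t{N^k}\Big)\le\frac{F^*(t)}{(2N)^k}+2
\end{equation}
for all $t\in(-\infty,\infty]$ and $k\ge1$.

Put $J(v):=\int F^*(v)\,d\mu$. For an integer $M\ge0$, let $\cV_M$ be the convex set of Borel functions $v:Y\to[-M,a]$ with $J(v)<\infty$. Functions which agree $\mu$-a.e.\ are \emph{not} identified.

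\begin{lemma}\label{L-lsc}
Every $v\in\cV_M$ has lower semi-continuous majorants $\tilde v\in\cV_M$ with $J(\tilde v)$ arbitrarily close to $J(v)$.
\end{lemma}

\begin{proof}
Let $\eps>0$. By the Vitali--Carath\'eodory theorem, there is a lower semi-continuous $g\ge F^*(v)+\eps$ with $\int g\,d\mu\le J(v)+\eps(|\mu|+1)$. Set $\tilde v(y):=\sup\{t<a:F^*(t)<g(y)\}$. Every real $t<v(y)$ belongs to this set, so $v\le\tilde v\le a$. The sets $\{\tilde v>r\}=\bigcup_{r<t<a}\{g>F^*(t)\}$ are open. Finally, $F^*(\tilde v)\le g$ by left continuity.
\end{proof}

The following lemma is a form of \cite[Corollary 3.10]{DO}. We include a proof because we need the bound at every point, and also for $a<\infty$.

\begin{lemma}\label{L-domination}
Let $v_n\in\cV_M$ with $\sup_nJ(v_n)<\infty$. There are forward convex combinations $\bar v_k$ of $(v_n)$ and $g\in\cV_0$ such that $(\bar v_k)$ converges $\mu$-a.e.\ and $\bar v_k\le4g$ everywhere.
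\end{lemma}

\begin{proof}
As $-M\le v_n\le F^*(v_n)+F(1)$, the sequence is bounded in $L^1(\mu)$. By Koml\'os' theorem, we may assume that it converges a.e.\ to a real-valued Borel function $u$ with $-M\le u\le a$. Fatou's lemma gives $J(u)<\infty$, and so $J(u^+)<\infty$.

Put $B_n:=\{v_n>u^++t_0\}$ and $w_n:=v_n1_{B_n}\ge0$. Then $\mu(B_n)\to0$ and $S:=\sup_nJ(w_n)<\infty$. After passing to a subsequence, we have $\mu(B_j)\le2^{-j}$ and $\int_{B_j}F^*(w_n)\,d\mu\le2^{-j}$ for all $n<j$. With $D_n:=\bigcup_{j>n}B_j$, it follows that $J(w_n1_{D_n})\le2^{-n}$.

Let $\bar v_k$, $w_k'$ and $w_k''$ be the averages over $k<n\le k+N^k$ of $v_n$, $w_n1_{B_n\setminus D_n}$ and $w_n1_{D_n}$, respectively. Then $\bar v_k\to u$ a.e., and $J(w_k'')\le2^{-k}$ by convexity. The sets $B_n\setminus D_n$ are pairwise disjoint, so \eqref{nabla} gives
\[
J(w_k')\le\sum_{n=k+1}^{k+N^k}\Big(\frac S{(2N)^k}+2\mu(B_n)\Big)\le2^{-k}(S+2).
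\]
Let $g$ be the pointwise supremum of $t_0$, $u^+$ and all the $w_k',w_k''$. Then $0\le g\le a$ and
\[
J(g)\le J(t_0)+J(u^+)+\sum_k\big(J(w_k')+J(w_k'')\big)<\infty .
\]
At every point, $\bar v_k\le u^++t_0+w_k'+w_k''\le4g$.
\end{proof}

Let $Z:=\cM(Y)\times[0,\infty)$. For $E\subset Z$ define
\[
L(E,v):=\inf_{(\nu,c)\in E}\{c+\nu(v)\}-J(v),\qquad h_M(E):=\sup_{v\in\cV_M}L(E,v).
\]
The set function $h_M$ is nonincreasing, and the choice $v=0$ shows that $h_M\ge0$. By Lemma \ref{L-lsc}, the supremum may be restricted to lower semi-continuous $v$.

\begin{lemma}\label{L-capacity}
If $A\subset Z$ is analytic, then
\[
h_M(A)=\inf\{h_M(K):K\subset A\text{ compact}\}.
\]
\end{lemma}

\begin{proof}
We check the hypotheses of Choquet's theorem for $\chi:=e^{-h_M}$. If $h_M(E)>\alpha$, take a lower semi-continuous $v\in\cV_M$ with $L(E,v)>\alpha$. The set $U:=\{(\nu,c):c+\nu(v)-J(v)>\alpha\}$ is open, contains $E$, and satisfies $h_M(U)\ge\alpha$. This proves outer regularity.

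Now let $E_n\uparrow E$ and $0\le\alpha<\inf_nh_M(E_n)$. We must show that $h_M(E)\ge\alpha$. Choose $v_n\in\cV_M$ with $L(E_n,v_n)\ge\alpha$.

We first arrange that $J(v_n)$ is bounded. Suppose that $J(v_n)\ge J_0:=2N(\alpha+|\mu|)+1$. Since $c,\alpha\ge0$, we have $c+\nu(v_n/N)\ge J(v_n)/N$ on $E_n$. By \eqref{nabla},
\begin{gather*}
J(v_n/N)\le\frac{J(v_n)}{2N}+|\mu|\le\frac{J(v_n)}N,\\
L(E_n,v_n/N)\ge\frac{J(v_n)}{2N}-|\mu|\ge\alpha .
\end{gather*}
So $v_n$ can be replaced by $v_n/N$. After finitely many replacements, $J(v_n)<J_0$.

Take $\bar v_k$ and $g$ from Lemma \ref{L-domination}. By convexity of $J$, we have $c+\nu(\bar v_k)\ge\alpha+J(\bar v_k)$ on $E_k$. Define $v:=\limsup_k\bar v_k$ at every point. Fatou's lemma gives $J(v)\le\liminf_kJ(\bar v_k)$, so $v\in\cV_M$. If $(\nu,c)\in E$ and $\nu(g)<\infty$, the reverse Fatou lemma gives
\[
c+\nu(v)\ge\limsup_k\,(c+\nu(\bar v_k))\ge\alpha+J(v).
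\]
For $0<\eps<1$ put $v_\eps:=(1-\eps)v+\eps g\in\cV_M$. Then $c+\nu(v_\eps)\ge(1-\eps)(\alpha+J(v))$ on all of $E$, because the left side is infinite when $\nu(g)=\infty$. Hence $L(E,v_\eps)\ge(1-\eps)\alpha-\eps J(g)$. Let $\eps\downarrow0$.
\end{proof}

We call $A\subset Z$ \emph{measure convex} if it contains the barycenter of every probability measure concentrated on a subset of $A$ on which $|\nu|+c$ is bounded.

\begin{lemma}\label{L-key}
If $A\subset Z$ is analytic and measure convex, then
\[
e:=\inf_{(\nu,c)\in A}\{c+\cF(\nu\vert\mu)\}=\sup_Mh_M(A).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{young} with $\varphi=-v$ gives $h_M(A)\le e$. For the converse, define
\[
G_M(s):=\sup_{t\ge-M}(st-F^*(t)),\qquad s\ge0.
\]
These are finite admissible entropies, and $G_M\uparrow F$. By the Fenchel--Moreau theorem, $G_M^*(t)=F^*(\max\{t,-M\})$. In particular, $G_M$ has recession constant $a$. Let $\cG_M$ be its functional, and put $e_M:=\inf_A\{c+\cG_M(\nu\vert\mu)\}$.

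\emph{Step 1: $h_M(A)\ge e_M$.} Let $K\subset A$ be compact and nonempty. Apply the minimax theorem to $\int(c+\nu(v))\,d\pi-J(v)$, where $\pi\in\cP(K)$ and $v\in\cV_M\cap C_b(Y)$. Writing $(\nu_\pi,c_\pi)\in A$ for the barycenter of $\pi$, we obtain
\[
h_M(K)\ge\inf_\pi\sup_v\{c_\pi+\nu_\pi(v)-J(v)\}\ge\inf_\pi\{c_\pi+\cG_M(\nu_\pi\vert\mu)\}\ge e_M .
\]
The middle inequality is Lemma \ref{L-LMS} for $G_M$, after replacing each test function $v$ by $\max\{v,-M\}$. Lemma \ref{L-capacity} now gives $h_M(A)\ge e_M$.

It remains to prove that $e\le\alpha$ for every real $\alpha>\sup_Me_M$.

\emph{Step 2: the remainders.} Put $r_M:=F-G_M$. Then $0\le r_M\le F$, and $r_M\to0$ wherever $F$ is finite. For $\nu=f\mu+\nu^\perp$ we have
\begin{equation}\label{split}
\cF(\nu\vert\mu)=\cG_M(\nu\vert\mu)+\int r_M(f)\,d\mu .
\end{equation}
Moreover, $r_M$ is nonincreasing. To see this, let $0\le s<s'$ and $t\in\partial F(s')$. If $t\ge-M$, then $r_M(s')=0$. If $t<-M$, then $F(s)-F(s')\ge M(s'-s)\ge G_M(s)-G_M(s')$.

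\emph{Step 3: a point of $A$ with finite entropy.} Choose $(\nu_n,c_n)\in A$ with
\begin{equation}\label{approx}
c_n+\cG_n(\nu_n\vert\mu)\le\alpha .
\end{equation}
Since $\cG_0\le\cG_n$, the masses $|\nu_n|$ are bounded. Forward convex combinations stay in $A$ and preserve \eqref{approx}. By Koml\'os' theorem, we may thus assume that the densities $f_n$ of the absolutely continuous parts of $\nu_n$ converge a.e.\ to some $f\in L^1(\mu)$. Fatou's lemma gives $\int G_M(f)\,d\mu\le\alpha$ for all $M$, so $F(f)\in L^1(\mu)$. By doubling, $F(2^{-j}f)\in L^1(\mu)$ for all $j$.

Since $\mu(f_n<f/2)\to0$, we can choose $n_j$, $j\ge1$, such that the sets $B_j:=\{f_{n_j}<f/2\}$ satisfy
\[
\int_{B_j}\big(1+F(2^{-j-2}f)\big)\,d\mu\le2^{-j}.
\]
The point $(\bar\nu,\bar c):=\sum_{j\ge1}2^{-j}(\nu_{n_j},c_{n_j})$ belongs to $A$, and the absolutely continuous part of $\bar\nu$ has density $\bar f=\sum_j2^{-j}f_{n_j}$. Set $B_0:=Y$. Almost every point lies in $B_j\setminus B_{j+1}$ for some $j\ge0$, and there $\bar f\ge2^{-j-2}f$. By Step 2,
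\[
\int r_0(\bar f)\,d\mu\le\sum_{j\ge0}\int_{B_j}F(2^{-j-2}f)\,d\mu<\infty .
\]
Also $\cG_0(\bar\nu\vert\mu)\le\alpha$ by Jensen's inequality. Hence $\cF(\bar\nu\vert\mu)<\infty$ by \eqref{split}.

\emph{Step 4: conclusion.} Let $\eps=2^{-j}$ and use $(1-\eps)(\nu_n,c_n)+\eps(\bar\nu,\bar c)\in A$ as a competitor for $e$. By \eqref{split}, \eqref{approx} and the monotonicity of $r_n$,
\[
e\le(1-\eps)\alpha+\eps\big(\bar c+\cF(\bar\nu\vert\mu)\big)+\int r_n(\eps\bar f)\,d\mu .
\]
The last integrand is dominated by $F(\eps\bar f)$, which is integrable by doubling, and it tends to $0$ a.e. Letting $n\to\infty$ and then $j\to\infty$ gives $e\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-duality}\textup{(a)}]
We assume \eqref{normal} and use the preceding lemmas with $(Y,\mu,F)=(X_2,\mu_2,F_2)$. For $P\in\cM(X_1\times\cP(X_2))$, let $P_1$ be its first marginal, and put
\[
P_2:=\int p\,dP(x,p),\qquad I(P):=\cF_1(P_1\vert\mu_1)+\int C\,dP .
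\]
A plan $\bg$ gives such a measure $P$, namely the image of $\gamma_1$ under $x\mapsto(x,\gamma_x)$. It satisfies $P_i=\gamma_i$ and $\int C\,dP=T_C(\bg)$. Conversely, if $(Q_x)$ is the disintegration of $P$, then $\gamma_1:=P_1$ and $\gamma_x:=\int p\,dQ_x(p)$ define a plan with $\gamma_2=P_2$. Since $C$ is a Jensen cost, $T_C(\bg)\le\int C\,dP$. Therefore
\begin{equation}\label{lifted}
\cE_C(\mu_1,\mu_2)=\inf_P\{I(P)+\cF_2(P_2\vert\mu_2)\}.
\end{equation}

Let $A:=\{(P_2,c):I(P)\le c<\infty\}\subset Z$. The map $I$ is Borel and $P\mapsto P_2$ is continuous. So $A$ is analytic, and there is a universally measurable map $z=(\nu,c)\mapsto P^z$ on $A$ with $P^z_2=\nu$ and $I(P^z)\le c$. Let $\pi$ be a probability measure on a subset of $A$ where $|\nu|+c$ is bounded. Then $\bar P:=\int P^z\,d\pi$ is finite, because $|P^z|=|\nu|$. It satisfies $\bar P_2=\int\nu\,d\pi$, and $I(\bar P)\le\int c\,d\pi$ by Jensen's inequality for $\cF_1$. Thus $A$ is measure convex.

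Fix a real $\alpha<\cE_C(\mu_1,\mu_2)$. By \eqref{lifted} and Lemmas \ref{L-lsc} and \ref{L-key}, there are $M$ and a lower semi-continuous $v\in\cV_M$ with $L(A,v)>\alpha$. For $0<\lambda<1$, the normalization \eqref{normal} gives
\[
L(A,\lambda v)\ge\lambda L(A,v),\qquad R_C(\lambda v)\ge\lambda R_Cv\ge-\lambda M .
\]
We claim that, for a suitable $\lambda$, the function $\varphi:=\lambda v$ satisfies
\[
L(A,\varphi)>\alpha\quad\text{and}\quad\inf R_C\varphi>-a_1 .
\]
If $a_1=\infty$, take $\lambda$ close to $1$. If $L(A,v)=\infty$, take $\lambda$ close to $0$. In the remaining case, $\inf_P\{I(P)+P_2(v)\}$ is a real number. Add $t\delta_{(x,p)}$ to a measure $P$ for which $I(P)+P_2(v)$ is finite, and let $t\to\infty$. By \eqref{dirac}, this forces $a_1+C(x,p)+p(v)\ge0$. Hence $R_Cv\ge-a_1$, and any $\lambda$ close to $1$ works. The claim follows, and $\varphi$ competes in $\cS$.

Put $u:=R_C\varphi$. Given $\eps>0$, choose a universally measurable map $x\mapsto p_x$ with $C(x,p_x)+p_x(\varphi)\le u(x)+\eps$. The function $\sigma_{F_1}(u)$ is bounded by $\sigma_{F_1}(\inf u)$. Let $P$ be the image of $\sigma_{F_1}(u)\mu_1$ under $x\mapsto(x,p_x)$. By \eqref{sigma},
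\[
\alpha+J(\varphi)<I(P)+P_2(\varphi)\le\int F_1^\circ(u)\,d\mu_1+\eps\,\sigma_{F_1}(\inf u)\,|\mu_1| .
\]
Since $J(\varphi)=-\int F_2^\circ(-\varphi)\,d\mu_2$, letting $\eps\downarrow0$ gives $\cS\ge\alpha$. Hence $\cS\ge\cE_C(\mu_1,\mu_2)$, and Lemma \ref{L-weak} completes the proof.
\end{proof}

Next we prepare the counterexamples, for which \eqref{normal} is no longer assumed. The weights in the following lemma come from the usual construction for Orlicz functions which fail the $\Delta_2$ condition.

\begin{lemma}\label{L-bad}
Suppose that $F_2$ is not doubling, and let $y_1,y_2,\dots$ be distinct points of $X_2$. There are $\tau\in\{1/2,2\}$, with $\tau=1/2$ if $a_2<\infty$, and measures $\mu\in\cM(X_2)$ and $\nu\in\cP(X_2)$, concentrated on these points and charging each of them, with the following properties.
\begin{enumerate}
\item $\cF_2(\nu\vert\mu)<\infty$.
\item Suppose that $\cF_2(\eta\vert\mu)<\infty$ and that the limit
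\[
\rho(\eta):=\lim_{n\to\infty}\eta(\{y_n\})/\nu(\{y_n\})
\]
exists. Then $\rho(\eta)\ge1/2$ if $\tau=1/2$, and $\rho(\eta)\le2$ if $\tau=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since doubling fails, there are $\tau\in\{1/2,2\}$ and $s_n>0$ such that
\[
F_2(\tau s_n)>2^n(1+s_n+F_2(s_n))\quad\text{for all }n .
\]
In particular, $F_2(s_n)<\infty$. If $a_2<\infty$, the inequality $F_2(2s)\le F_2(s)+a_2s$ excludes $\tau=2$. Put
\[
m_n:=\frac{\beta\,2^{-n}}{1+s_n+F_2(s_n)},\qquad\mu:=\sum_nm_n\delta_{y_n},\qquad\nu:=\sum_nm_ns_n\delta_{y_n},
\]
where $\beta>0$ is chosen so that $|\nu|=1$. Then (1) holds. As $F_2(\tau s_n)>F_2(s_n)$, convexity gives $m_nF_2(rs_n)\ge\beta$ for all $r\le1/2$ if $\tau=1/2$, and for all $r\ge2$ if $\tau=2$. The density of $\eta$ at $y_n$ is $s_n\eta(\{y_n\})/\nu(\{y_n\})$, so (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-sharp}]
All four conditions are sufficient by Theorem \ref{T-duality}. For (3), note that $\varphi_2$ is automatically bounded when $a_2<\infty$. We prove necessity by five constructions. Each cost is $+\infty$ wherever it is not specified.

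In the first three, $F_2$ is not doubling. We take $\tau,\mu,\nu,\rho$ from Lemma \ref{L-bad} and set $\mu_2:=\mu$. If $\tau=1/2$, let $\theta:=0$ and let $\ell>0$ be a parameter. If $\tau=2$, let $\theta:=4$ and $\ell<0$. In both cases $\ell(\tau-\theta)\ge|\ell|/2$, and the conclusion of Lemma \ref{L-bad}(2) reads $\ell\rho(\eta)\ge\ell\tau$.

Let $\Gamma$ be the Borel set of all $p\in\cP(X_2)$ such that $p\le4\nu$ and $\rho(p)$ exists. By dominated convergence, $\Gamma$ is closed under mixtures and $\rho$ commutes with them. Put $p^0:=\nu$. For $j\ge1$, let $p^j$ equal $\theta\nu$ on $\{y_n:n>j+j_0\}$ and $c_j\nu$ on the other points, where $c_j$ is chosen so that $|p^j|=1$. Then $c_j\to1$. If $j_0$ is large, we have $p^j\in\Gamma$ and $\rho(p^j)=\theta$ for all $j\ge1$.

If a pair in $\Lambda^B$ has finite dual value, then $\varphi_2\in L^1(\nu)$ by \eqref{young}. Dominated convergence and \eqref{young} therefore give
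\begin{equation}\label{blind}
\int F_2^\circ(\varphi_2)\,d\mu_2\le\cF_2(\nu\vert\mu_2)+\lim_{j\to\infty}p^j(\varphi_2).
\end{equation}
We also fix $\bar s>0$ with $F_1(\bar s)<\infty$.

\emph{Construction 1: a Jensen cost.} Fix $x_0\in X_1$. Let $\mu_1:=\delta_{x_0}/\bar s$ and $C(x_0,p):=1+\ell\rho(p)$ for $p\in\Gamma$. Either $C\ge1$ or $a_2=\infty$, so $C$ is a cost, and it is a Jensen cost by the properties of $\Gamma$. The plan $\delta_{x_0}\otimes\nu$ has finite energy. Every plan of finite energy has $T_C(\bg)=|\bg|+\ell\rho(\gamma_2)\ge\ell\tau$. Hence $\ell\tau\le\cE_C<\infty$. On the other hand, $\varphi_1(x_0)+p^j(\varphi_2)\le1+\ell\theta$ for $j\ge1$. By \eqref{young} and \eqref{blind},
\[
\cD^B\le1+\ell\theta+\cF_1(\delta_{x_0}\vert\mu_1)+\cF_2(\nu\vert\mu_2).
\]
This is less than $\ell\tau$ for large $|\ell|$, which proves (2).

\emph{Construction 2: $a_1<\infty$ and $X_1$ is not compact.} Take distinct points $x_0,x_1,\dots$ of $X_1$ without a cluster point. Let $\mu_1:=0$ and $C(x_j,p^j):=1+\ell\rho(p^j)$ for $j\ge0$. This cost is closed, since its domain is closed and discrete and has at most one point over each $x$. As before, $\ell\tau\le\cE_C<\infty$. From $\varphi_1\ge-a_1$ and \eqref{blind} we get
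\[
\cD^B\le1+\ell\theta+a_1+\cF_2(\nu\vert\mu_2),
\]
so there is a gap for large $|\ell|$.

\emph{Construction 3: $a_2<\infty$ and $X_2$ is not compact.} Here $\tau=1/2$. Choose the points $y_n$, together with points $z_0,z_1,\dots$, all distinct and without a cluster point. Put $q^j:=(p^j+\delta_{z_j})/2$. For probability vectors $(w_j)_{j\ge0}$ define
\[
C\Big(x_0,\sum_jw_jq^j\Big):=1+\ell w_0 .
\]
On a closed discrete set, weak convergence of probability measures implies convergence in total variation, and $w_j$ is twice the mass at $z_j$. So these mixtures form a closed convex set, on which $C(x_0,\cdot)$ is continuous and affine. Thus $C$ is a closed cost.

Let $\mu_1:=2\delta_{x_0}/\bar s$. The plan $2\delta_{x_0}\otimes q^0$ has finite energy. Any plan of finite energy has $\gamma_2=t\sum_jw_jq^j$ with $tw_0/2=\rho(\gamma_2)\ge1/2$. Hence $\ell\le\cE_C<\infty$. Since $\varphi_2(z_j)\ge-a_2$, the constraint gives $2\varphi_1(x_0)+p^j(\varphi_2)\le2+a_2$ for $j\ge1$. Therefore
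\[
\cD^B\le2+a_2+\cF_1(2\delta_{x_0}\vert\mu_1)+\cF_2(\nu\vert\mu_2),
\]
which does not depend on $\ell$. Constructions 2 and 3 prove (1).

\emph{Construction 4: bounded potentials.} In view of (1), it remains for (3) to consider the case where (T) fails and $a_2=\infty$. Then $a_1<\infty$ and $X_1$ is not compact. Take $(x_j)$ as in Construction 2 and two points $y\ne z$ of $X_2$. Let $\mu_1:=0$, $\mu_2:=\delta_y$, and define a closed cost by
\[
C(x_0,\delta_y):=0,\qquad C\big(x_j,(1-\tfrac1j)\delta_y+\tfrac1j\delta_z\big):=-r\quad(j\ge1).
\]
A plan of finite energy has $\gamma_2(\{z\})=0$, so $0\le\cE_C<\infty$. For a pair in $\Lambda^b$, letting $j\to\infty$ in \eqref{constraint} gives $\varphi_2(y)\le a_1-r$. Hence $\cD^b\le F_2^\circ(a_1-r)$, which is negative for large $r$. This proves (3).

\emph{Construction 5: continuous potentials.} We use a cost $C(x,p)=\int c(x,y)\,dp(y)$. By symmetry we may then assume that (T) fails for $i=1$. Take $(x_j)$ as in Construction 2, and points $y_j\to y_0$ in $X_2$ with $y_j\ne y_0$ for $j\ge1$. If $F_2^\circ$ were equal to a constant $b$ on $(-a_2,\infty)$, we would have $a_2<\infty$ and $F_2(s)=b+a_2s$. So there are $-a_2<t<t'$ with $F_2^\circ(t)<F_2^\circ(t')$. Put
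\[
c(x_0,y_0):=t'-a_1,\qquad c(x_j,y_j):=t-a_1\quad(j\ge1).
\]
Then $c$ is lower semi-continuous, and $C$ is a closed cost. Let $\mu_1:=0$ and $\mu_2:=\delta_{y_0}$. A plan with mass $s$ at $(x_0,y_0)$ and total mass $r$ at the other points $(x_j,y_j)$ has energy $F_2(s)+st'+r(a_2+t)$. Hence $\cE_C=F_2^\circ(t')$. A pair in $\Lambda$ satisfies $\varphi_2(y_j)\le t$ for $j\ge1$, so $\varphi_2(y_0)\le t$ by continuity. Thus $\cD\le F_2^\circ(t)<\cE_C$, which proves (4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-all}]
Assume \eqref{normal}. Let $(\varphi_1,\varphi_2)\in\Lambda^b$ and $\|\nu-\gamma_2\|\le\eps$. By \eqref{young} and \eqref{constraint}, the dual value of this pair exceeds the expression in braces in \eqref{relaxed} by at most $\eps\sup|\varphi_2|$. This gives the inequality $\le$ in \eqref{relaxed}.

Conversely, let $\alpha>\cD^b$ be real, and put
\[
F_{2,n}(s):=\min_{r\ge0}\{F_2(r)+n|s-r|\}.
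\]
This entropy is Lipschitz, hence doubling, and its recession constant is $\min\{n,a_2\}>0$. Bounded dual pairs for $(F_1,F_{2,n})$ belong to $\Lambda^b$, and $F_{2,n}^\circ\le F_2^\circ$. By Theorem \ref{T-duality}(a), there is thus a plan $\bg^n$ whose energy for $(F_1,F_{2,n})$ is less than $\alpha$.

Write $\gamma_2^n=f\mu_2+\zeta$ with $\zeta\perp\mu_2$, and let $r(s)$ be a Borel choice of minimizer in the definition of $F_{2,n}$. Put $\nu^n:=r(f)\mu_2+\zeta$ if $a_2\le n$, and $\nu^n:=r(f)\mu_2$ otherwise. Then
\begin{equation}\label{penalized}
\cF_1(\gamma_1^n\vert\mu_1)+\cF_2(\nu^n\vert\mu_2)+n\|\nu^n-\gamma_2^n\|+T_C(\bg^n)<\alpha .
\end{equation}
All terms are nonnegative, so $\|\nu^n-\gamma_2^n\|\le\alpha/n$. This proves \eqref{relaxed}.

For the last assertion, we turn $\bg^n$ into plans of energy at most $\alpha+o(1)$. Along a subsequence, the masses of $\gamma_1^n$ and $\nu^n$ tend to a common limit $m<\infty$.

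We first correct the masses. Let $(\xi^n,F,\mu)$ stand for $(\gamma_1^n,F_1,\mu_1)$ or $(\nu^n,F_2,\mu_2)$. We claim that, along a subsequence, there are measures $\eta^n$ with
\[
|\eta^n|=m,\qquad\|\eta^n-\xi^n\|\to0,\qquad\cF(\eta^n\vert\mu)\le\cF(\xi^n\vert\mu)+o(1).
\]
We may assume that $|\xi^n|-m$ has a constant nonzero sign. If some measure of finite entropy has mass strictly on the other side of $m$, mix it with $\xi^n$; the required weight tends to $0$. Suppose that there is no such measure. If $\mu=0$, the measures of finite entropy form a cone, so $m=0$ and $\eta^n:=0$ works. If $\mu\ne0$, then $F$ is infinite on the corresponding side of $m/|\mu|$. Hence $\eta:=m\mu/|\mu|$ satisfies either $\xi^n\le\eta$ for all $n$ or $\xi^n\ge\eta$ for all $n$. So $\|\xi^n-\eta\|\to0$, and $\eta^n:=\eta$ works by lower semi-continuity. This proves the claim, and yields $\eta_1^n,\eta_2^n$ of mass $m$ with $\|\eta_i^n-\gamma_i^n\|\to0$.

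Now multiply $\bg^n$ by $g_1(x)g_2(y)$, where $g_i:=d(\gamma_i^n\wedge\eta_i^n)/d\gamma_i^n$. This removes a mass tending to $0$ and leaves marginals dominated by $\eta_1^n$ and $\eta_2^n$. Adding any coupling of the two residual measures, we obtain a plan $\tilde{\bg}^n$ with marginals $\eta_i^n$ and $d_n:=\|\tilde{\bg}^n-\bg^n\|\to0$. We have
\[
\int\|\gamma_x^n-\tilde\gamma_x^n\|\,d(\gamma_1^n\wedge\eta_1^n)\le d_n+\|\gamma_1^n-\eta_1^n\|\le2d_n .
\]
For each $\delta>0$ there is $K_\delta$ such that $|C(x,p)-C(x,q)|\le\delta+K_\delta\|p-q\|$ for all $x,p,q$. Hence
\[
|T_C(\tilde{\bg}^n)-T_C(\bg^n)|\le\delta m+(2K_\delta+\sup C)\,d_n .
\]
Together with \eqref{penalized}, this gives $\cE_C(\mu_1,\mu_2)\le\alpha$. So $\cE_C(\mu_1,\mu_2)\le\cD^b$, and Lemma \ref{L-weak} gives equality.
\end{proof}

\section{Examples}

\begin{example}[Standard entropies]
The power entropies
\[
F(s)=\frac{s^q-q(s-1)-1}{q(q-1)},\qquad q\in\R\setminus\{0,1\},
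\]
are doubling. So are the Kullback--Leibler entropy $s\log s-s+1$, its reverse $s-1-\log s$, and $|s-1|$. Theorem \ref{T-duality}(a) applies whenever $F_2$ is one of them.

For instance, let $F_1(s)=F_2(s)=(\sqrt s-1)^2$ be the Hellinger entropy, for which $a_i=1$ and $F_i^\circ(t)=t/(1+t)$. For every Jensen cost on arbitrary Polish spaces,
\[
\cE_C(\mu_1,\mu_2)=\sup_{(\varphi_1,\varphi_2)\in\Lambda^b}\sum_{i=1}^2\int\frac{\varphi_i}{1+\varphi_i}\,d\mu_i .
\]
For the reverse Kullback--Leibler entropy the same holds with the integrands $\log(1+\varphi_i)$. By Theorem \ref{T-sharp}(4), continuous potentials do not suffice in either formula, even for closed costs on $X_1=X_2=\R$.
\end{example}

\begin{example}[The two entropies play different roles]
Let $X_1=X_2=\R$. Let $F_1$ equal $0$ at $1$ and $\infty$ elsewhere, so that the first marginal is prescribed, and let $F_2$ be the Hellinger entropy. Then duality holds for every Jensen cost. If the two entropies are exchanged, Theorem \ref{T-sharp}(1) provides a closed cost with $\cD^B<\cE_C<\infty$. There is also such a cost when $F_1$ is the Hellinger entropy and $F_2(s)=e^s$, or when $F_1$ is arbitrary and $F_2(s)=e^{1/s}$.
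\end{example}

\begin{example}[Martingale costs]
Let $X_1=X_2=\R^d$, and let $c$ be Borel with $c(x,y)\ge\delta|x-y|$ for some $\delta>0$. Put $C(x,p):=\int c(x,y)\,dp(y)$ if $p$ has a finite first moment and mean $x$, and $C(x,p):=\infty$ otherwise. If $\int C(x,p)\,dQ(p)<\infty$, then the barycenter of $Q$ has a finite first moment and mean $x$. So $C$ satisfies Jensen's inequality, and \eqref{main} holds whenever $F_2$ is doubling and $a_1+a_2>0$.

This cost is in general outside the scope of \cite{CT}, even for Kullback--Leibler entropies, because it need not be lower semi-continuous. Indeed, take $d=1$ and $c(x,y)=|x-y|$. The measures $p_n=(1-\frac1n)\delta_{-1}+\frac1n\delta_{n-1}$ satisfy $C(0,p_n)\le2$ and converge to $\delta_{-1}$, while $C(0,\delta_{-1})=\infty$.
\end{example}

\begin{example}[Costs of Marton type]
Let $c$ be a bounded Borel function on $X_1\times X_2$, let $\vartheta:\R\to\R$ be convex, and put $C(x,p):=\vartheta(\int c(x,y)\,dp(y))$. Then $C$ is bounded, satisfies Jensen's inequality, and is Lipschitz in $p$ for $\|\cdot\|$, uniformly in $x$. By Theorem \ref{T-all}, $\cE_C=\cD^b$ for every pair of admissible entropies with $a_1+a_2+\inf C>0$.
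\end{example}

\begin{thebibliography}{99}

\bibitem{ABC} J.-J. Alibert, G. Bouchitt\'e, T. Champion, A new class of costs for optimal transport planning, European J. Appl. Math. 30 (2019), 1229--1263.

\bibitem{ADS} L. Ambrosio, S. Di Marino, G. Savar\'e, On the duality between $p$-modulus and probability measures, J. Eur. Math. Soc. 17 (2015), 1817--1853.

\bibitem{BBP} J. Backhoff-Veraguas, M. Beiglb\"ock, G. Pammer, Existence, duality, and cyclical monotonicity for weak transport costs, Calc. Var. Partial Differential Equations 58 (2019), Paper No. 203.

\bibitem{BLS} M. Beiglb\"ock, C. L\'eonard, W. Schachermayer, A general duality theorem for the Monge--Kantorovich transport problem, Studia Math. 209 (2012), 151--167.

\bibitem{BPRS} M. Beiglb\"ock, G. Pammer, L. Riess, S. Schrott, The fundamental theorem of weak optimal transport, arXiv:2501.16316.

\bibitem{BS} M. Beiglb\"ock, W. Schachermayer, Duality for Borel measurable cost functions, Trans. Amer. Math. Soc. 363 (2011), 4203--4224.

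\bibitem{BSh} D. P. Bertsekas, S. E. Shreve, Stochastic optimal control: the discrete time case, Academic Press, New York, 1978.

\bibitem{CGK} P. Chon\'e, N. Gozlan, F. Kramarz, Weak optimal transport with unnormalized kernels, arXiv:2203.16227.

\bibitem{CT} N.-P. Chung, T.-S. Trinh, Weak optimal entropy transport problems, arXiv:2101.04986.

\bibitem{CT1} N.-P. Chung, T.-S. Trinh, Unbalanced optimal total variation transport problems and generalized Wasserstein barycenters, Proc. Roy. Soc. Edinburgh Sect. A 152 (2022), 674--700. See also arXiv:1909.05517.

\bibitem{DO} F. Delbaen, K. Owari, Convex functions on dual Orlicz spaces, Positivity 23 (2019), 1051--1064; arXiv:1611.06218.

\bibitem{Fug} B. Fuglede, Extremal length and functional completion, Acta Math. 98 (1957), 171--219.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017), 3327--3405.

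\bibitem{HKMM} V. Honzlov\'a Exnerov\'a, O. F. K. Kalenda, J. Mal\'y, O. Martio, Plans on measures and AM-modulus, arXiv:1904.04527.

\bibitem{Kec} A. S. Kechris, Classical descriptive set theory, Graduate Texts in Mathematics, vol. 156, Springer, New York, 1995.

\bibitem{Kel} H. G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{Kom} J. Koml\'os, A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967), 217--229.

\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, Invent. Math. 211 (2018), 969--1117.

\bibitem{Tal} M. Talagrand, Separation of orthogonal sets of measures (results of G. Mokobodzki), Abstracta, 9th Winter School on Abstract Analysis, Czechoslovak Academy of Sciences, Prague, 1981, 173--175.

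\end{thebibliography}

\end{document}
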